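# Distribution-Free Pointwise-Competitive Selective Classification with Smooth Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier is *pointwise-competitive* if each prediction it makes coincides with that of the best classifier in the class. Fast rejection rates are known for special pairs of class and distribution, whereas in the worst case even linear classifiers force a learner to reject almost everything. We show that this obstruction disappears when a single parameter of the best classifier, its output bias, is generic. Consider classifiers $\mathrm{sgn}(N(w,x)-b)$, where $N$ is any model that is smooth in its weights $w$, such as a neural network with smooth activations on bounded inputs. For every input distribution, every $w$, and almost every $b$, a randomized strategy is pointwise-competitive with high probability. Under a Bernstein condition with exponent $\beta_2$, its rejection mass after $m$ examples is at most $m^{-\beta_2/(2-\beta_2)+\epsilon}$, for any fixed $\epsilon>0$. Without noise this is $m^{-1+\epsilon}$, and active learning to error $\eta$ takes only $\eta^{-\epsilon}$ labels. No vanishing function of $m$ can replace $\epsilon$ for all smooth models, and no finite degree of smoothness suffices. The proofs rest on a new covering theorem for hyperplane arrangements.

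## 1. Introduction

Can a learner that knows nothing about the input distribution reproduce the predictions of the best classifier exactly, while abstaining on only about a $1/m$ fraction of the inputs? Wiener and El-Yaniv (2015) introduced the low-error selective strategy (LESS), which predicts only where all hypotheses of small empirical error agree. They bounded its rejection rate for linear classifiers under Gaussian mixtures and for rectangles under product distributions. They then asked whether other hypothesis classes can be handled, and whether sampling hypotheses can replace the unanimous vote of the whole low-error set.

Some restriction is unavoidable. If the inputs are uniform on a circle and the training labels are all negative, a consistent halfplane can still cut off any unseen point. A strategy that must be correct for all targets is therefore useless on this distribution (Dasgupta, 2004; El-Yaniv & Wiener, 2010). The usual remedy is to restrict the distribution. In this example, however, the harmful targets are those whose bias makes the boundary almost tangent to the circle. A small random change of the bias removes the difficulty.

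We prove that this is always so. Let $N(w,x)$ be smooth in $w$, and let the best classifier be $f^*=\mathrm{sgn}(N(w,\cdot)-b)$. An adversary may choose both the input distribution and $w$. For all biases $b$ outside a set of small measure, our *random committee strategy (RCS)* is pointwise-competitive with high probability, whatever the label noise. Under the Bernstein condition its coverage satisfies

$$\Phi(f,g)\ \ge\ 1-m^{-\beta_2/(2-\beta_2)+\epsilon}$$

once $m$ exceeds a threshold that does not depend on the input distribution (Theorem 11). No disagreement coefficient appears in this bound. It applies to deep networks with sigmoid, tanh or GELU units, shared weights and softmax attention. To our knowledge it is new even for linear classifiers.

The main step (Theorem 3) replaces a version space by a random committee of $m^{\epsilon}$ consistent classifiers. With high probability, the target agrees with some committee member at *every* point of the domain, so a unanimous committee is never wrong. Taylor expansion reduces the construction to a question about hyperplane arrangements, which we answer in Section 4. There we study a random walk that alternately resamples the target within its version space and raises its bias. If typical targets were very close to the boundaries of their version spaces, this walk would generate more labelings than Sauer's lemma allows.

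Section 6 derives label complexity bounds for active learning, and Section 7 shows that the form of the noise-free rate is optimal. All results are information-theoretic. The constants depend on the model and on $\epsilon$, and we make no claim of computational efficiency.

## 2. Smooth Models and Selective Classification: Preliminary Definitions

Let $P$ be a distribution over $\mathcal X\times\{\pm1\}$ with marginal $P_X$, and let $S_m$ be an i.i.d. sample of size $m$. We write $R(f)=P(f(X)\ne Y)$ and $\rho(f,f')=P_X(f\neq f')$, with empirical versions $\hat R$ and $\hat\rho$. Given a class $\mathcal F$, we denote a risk minimizer by $f^*$ and an empirical risk minimizer (ERM) by $\hat f$.

A *selective classifier* $(f,g)$ predicts $f(x)$ when $g(x)=1$ and abstains when $g(x)=0$. Its *coverage* is $\Phi(f,g)=P_X(g=1)$. It is *pointwise-competitive* if $f(x)=f^*(x)$ for all $x\in\mathcal X$ with $g(x)=1$, including points outside the support of $P_X$. For the 0/1 loss, the $(\beta_1,\beta_2)$-*Bernstein condition*, with $\beta_1\ge1$ and $0<\beta_2\le 1$, reads

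$$\rho(f,f^*)\le\beta_1\,\big(R(f)-R(f^*)\big)^{\beta_2}\qquad\text{for all } f\in\mathcal F. \tag{1}$$

Noise-free problems satisfy (1) with $\beta_1=\beta_2=1$. Throughout, $\mathrm{sgn}(0)=+1$.

**Definition 1.** A *smooth model* is a function $N:[0,1]^p\times\mathcal X\to\mathbb R$, measurable in $x$ and infinitely differentiable in $w$, such that $\sup_{w,x}|\partial_w^\alpha N(w,x)|<\infty$ for every multi-index $\alpha\neq0$. Its hypothesis class $\mathcal F$ consists of the classifiers

$$f_{w,b}(x)\triangleq\mathrm{sgn}(N(w,x)-b),\qquad w\in[0,1]^p,\ b\in[0,1].$$

Other bounded parameter ranges reduce to these by rescaling. Any finite composition of smooth operations on a compact input domain is a smooth model. The parameters need not be identifiable.

For noisy problems we also assume that $\mathcal F$ has finite VC-dimension $d$. This holds, for example, when $N$ is jointly analytic on a neighborhood of a compact box of weights and inputs (see Macintyre & Sontag, 1993). We use two standard consequences of the relative deviation inequalities of Vapnik and Chervonenkis. The second comes from applying those inequalities to the sets $\{f(x)\ne y=f'(x)\}$.

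**Theorem 2** (Bousquet, Boucheron, & Lugosi, 2004; Dasgupta, Hsu, & Monteleoni, 2007). *Each of the following holds with probability at least $1-\delta$.*

*(a) In a class of sets with growth function $\Gamma$, every set containing no point of $S_m$ has probability at most $4\ln(4\Gamma(2m)/\delta)/m$.*

*(b) Let $\sigma\triangleq C_0(d\ln(2m)+\ln(2/\delta))/m$, where $C_0\geq 1$ is a sufficiently large universal constant. For all $f,f'\in\mathcal F$, the distances $\rho=\rho(f,f')$ and $\hat\rho=\hat\rho(f,f')$ satisfy $\hat\rho\le2\rho+\sigma$, $\rho\le2\hat\rho+\sigma$, and*

$$\big|\hat R(f)-\hat R(f')-R(f)+R(f')\big|\le\sqrt{\sigma\min(\rho,\hat\rho)}+\sigma .$$

## 3. Random Committee Strategy (RCS)

A *committee rule* for points $x_1,\dots,x_\ell$ is a random map that assigns to each $y\in\{\pm1\}^\ell$ a finite, possibly empty, set $\mathcal C(y)$ of classifiers, all of which label the points by $y$. We abbreviate $\mathcal C[f]\triangleq\mathcal C(f(x_1),\dots,f(x_\ell))$. A committee *represents* $f$ if for every $x\in\mathcal X$ it has a member $h$ with $h(x)=f(x)$. The following theorem is proved in Sections 4 and 5.

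**Theorem 3** (committees). *Fix a smooth model and $0<\epsilon<1$. There are constants $c\in(0,1]$, $n$ and $\ell_1$ with the following property. For each $\ell\ge\ell_1$ there is a class $\mathcal H_\ell$, with growth function $\Gamma(k)\le\ell(k+1)^n$, such that any points $x_1,\dots,x_\ell$ admit a committee rule satisfying:*

*(i) $\mathcal C(y)\subseteq\mathcal H_\ell$ and $|\mathcal C(y)|\le\ell^{\epsilon/2}$ for all $y$.*

*(ii) For every $w$, the committee $\mathcal C[f_{w,b}]$ represents $f_{w,b}$ with probability at least $1-\ell^{-c}$, over the rule and an independent uniform $b\in[0,1]$.*

We take $\ell_1$ large enough that $4\ln(4\ell^2(2\ell+1)^n)\le\ell^{\epsilon/2}$ for all $\ell\ge\ell_1$.

Fix $P_X$ and $w$, and draw $x_1,\dots,x_\ell$ independently from $P_X$. Let $\psi_\ell(b)$ be the probability, over the points and the rule, that $\mathcal C[f_{w,b}]$ does not represent $f_{w,b}$. Then $\int_0^1\psi_\ell(b)\,db\le\ell^{-c}$. Define the sets of *exceptional biases*

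$$E(k)\triangleq\{b:\ \psi_\ell(b)>\ell^{-c/2}\text{ for some power of two }\ell\ge k\},\qquad k\geq \ell_1.$$

By Markov's inequality, their Lebesgue measure satisfies

$$|E(k)|\le\sum_{j:\,2^j\ge k}2^{-jc/2}=O(k^{-c/2}). \tag{2}$$

These sets decrease with $k$, so almost every $b$ lies outside $E(k)$ for all large $k$. Let $\ell_0(\delta)$ be the least power of two $k\ge\ell_1$ for which the sum in (2) is at most $\delta$. It is bounded by a polynomial in $1/\delta$, and it depends on neither $P_X$ nor $w$.

In a noisy problem the labels of $f^*$ are not observed. But if $f$ is close to $f^*$, the two are likely to agree on a short fresh sample, and then they have the same committee. This suggests the rejection region

$$U(f)\triangleq\{x:\ h(x)\ne f(x)\text{ for some }h\in\mathcal C[f]\}.$$

**Lemma 4.** *Let $\ell\ge\ell_1$, and let $f$ be a classifier chosen independently of $x_1,\dots,x_\ell$ and of the rule.*

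*(a) With probability at least $1-1/\ell$, we have $P_X(U(f))\le\ell^{\epsilon-1}$.*

*(b) With probability at least $1-\ell\rho(f,f_{w,b})-\psi_\ell(b)$, we have $f=f_{w,b}$ everywhere outside $U(f)$.*

*Proof.* Apply Theorem 2(a) to the sets $\{h\ne f\}$, $h\in\mathcal H_\ell$, with confidence parameter $1/\ell$. Each of the at most $\ell^{\epsilon/2}$ members of $\mathcal C[f]$ then satisfies $\rho(h,f)\le\ell^{\epsilon/2-1}$, which gives (a).

With the probability stated in (b), $\mathcal C[f]=\mathcal C[f_{w,b}]$ and this committee represents $f_{w,b}$. If $f(x)\neq f_{w,b}(x)$, some member then disagrees with $f$ at $x$, so $x\in U(f)$. □

RCS uses the empirical low-error set only to decide how long the fresh sample may be.

---

**Strategy 1** Random committee strategy (RCS)

**Input:** $S_m$, another $m$ unlabeled examples, $\delta$, $\epsilon$

**Output:** a selective classifier $(\hat f,g)$

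1. Let $\hat f$ be an ERM on $S_m$, and let $\sigma$ be as in Theorem 2(b).
2. Let $G=\{f\in\mathcal F:\hat R(f)-\hat R(\hat f)\le\sqrt{\sigma\hat\rho(f,\hat f)}+\sigma\}$ and $\hat r=\sigma+2\sup_{f\in G}\hat\rho(f,\hat f)$.
3. If $\delta/\hat r<\ell_0(\delta)$, return $g\equiv0$. Otherwise let $\ell$ be the largest power of two not exceeding $\delta/\hat r$.
4. Draw the committee rule for the first $\ell$ unlabeled examples.
5. Set $g(x)=1$ if and only if $x\notin U(\hat f)$.

---

Since $\hat r\ge\sigma\ge1/m$, there are enough unlabeled examples for step 4.

**Lemma 5** (pointwise competitiveness). *Let $b\notin E(\ell_0(\delta))$, and let $P$ be any distribution with marginal $P_X$ for which $f^*=f_{w,b}$ is a risk minimizer. Then RCS is pointwise-competitive with probability at least $1-3\delta$.*

*Proof.* Condition on a sample $S_m$ satisfying Theorem 2(b). Since $R(f^*)\le R(\hat f)$, we have $f^*\in G$, and hence $\rho(\hat f,f^*)\le\hat r$. If $g\equiv0$ there is nothing to prove. Otherwise $\ell\hat r\le\delta$ and $\psi_\ell(b)\le\ell^{-c/2}\le\delta$, and Lemma 4(b) applies. □

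## 4. A Covering Theorem for Hyperplane Arrangements

This section is purely geometric. We write points of $\mathbb R^n$, $n\geq2$, as $u=(z,b)$ with $b\in\mathbb R$. A *wall* is a function $F(z,b)=a(z)-b$, with $a$ affine, that is $L$-Lipschitz in the maximum norm. Walls $F_1,\dots,F_m$ partition $\mathbb R^n$ into *cells*, one for each sign vector $(\mathrm{sgn}\,F_i(u))_{i\le m}$ that occurs. By Sauer's lemma there are at most $(m+1)^n$ cells. A *box* is a convex polytope with at most $4^n$ vertices. Put $\tau\triangleq m^{-3}$.

**Theorem 6** (covering). *Given $n$, $L$ and $0<\epsilon<1$, there are $c>0$ and $m_0$ such that any $m\ge m_0$ walls admit a random family of boxes with the following properties.*

*(i) Each box lies inside a cell, and each cell contains at most $m^\epsilon$ boxes.*

*(ii) For every $z\in[-1,1]^{n-1}$, with probability at least $1-m^{-c}$ over the family and an independent uniform $b\in[0,1]$, some box contains $(z,b)+[-\tau,\tau]^n$.*

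We first treat a random $z$, and then use duality. Let $Z$ be a finite $\tau$-net of $[-1,1]^{n-1}$ in the maximum norm. Let $\pi$ be the product of an *arbitrary* distribution on $Z$ with the uniform distribution on $[0,1]$. Implied constants, and the meaning of "large $m$," depend only on $n$, $L$ and $\epsilon$. Set

$$\kappa\triangleq\frac{\epsilon}{10n},\qquad\Lambda\triangleq m^{\epsilon/(2n)}.$$

For nonempty $V\subseteq Z\times[0,1]$, let $K(V)$ be the Minkowski sum of its closed convex hull and $[-\tau,\tau]^n$. Let $\omega_i(V)$ be the oscillation (maximum minus minimum) of $F_i$ on $K(V)$. Then

$$(2\tau)^n\le\mathrm{vol}\,K(V)\le4^n,\qquad 0<\omega_i(V)\le4L .$$

Our first lemma splits each cell into a few pieces, none of which is concentrated near a wall.

**Lemma 7.** *For large $m$ there are disjoint Borel sets, called pieces, of total $\pi$-measure at least $1-1/m$. Each lies in a cell, and each cell contains $O(m^{3\epsilon/10}\ln m)$ of them. Every piece $V$ satisfies, for all $i$ and all $t\ge m^{-2}$,*

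$$\pi\big(V\cap\{|F_i|\le t\}\big)\le 8n\,\big(t/\omega_i(V)\big)^\kappa\,\pi(V). \tag{3}$$

*Proof.* Let $W$ be the part of $Z\times[0,1]$ in a given cell, and suppose $\pi(W)>0$. Choose a Borel set $V\subseteq W$ for which the ratio $\pi(V)/(\mathrm{vol}\,K(V))^\kappa$ is at least half of its supremum. Comparison with $W$ itself gives

$$\pi(V)\ge\tfrac12(\tau/2)^{n\kappa}\,\pi(W).$$

Declare $V$ a piece, remove it from $W$, and repeat. After $\lceil2(2/\tau)^{n\kappa}\ln m\rceil$ rounds, at most a $1/m$ fraction of the cell's measure remains.

To prove (3), note that under the uniform distribution on a convex body in $\mathbb R^n$, an affine function of oscillation $\omega$ has density at most $n/\omega$. Indeed, the body contains the two cones that join any level section to a minimizer and to a maximizer of the function.

Let $V'=V\cap\{|F_i|\le t\}$, which we may assume is nonempty. Since $L\tau\le t$, we have $K(V')\subseteq K(V)\cap\{|F_i|\le2t\}$. Hence $\mathrm{vol}\,K(V')\le(4nt/\omega_i(V))\,\mathrm{vol}\,K(V)$. The choice of $V$ now gives $\pi(V')\le2(4nt/\omega_i(V))^\kappa\pi(V)$, which implies (3). □

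Inequality (3) concerns one wall at a time, and it is far too weak for a union bound over $m$ walls. The next lemma controls all walls together, and it is the heart of the argument. For $\lambda\ge m^{-2}$, let $B^+_\lambda$ be the set of points $u$ that lie in some piece $V$ and satisfy, for some $i$,

$$0\le F_i(u)<\lambda\qquad\text{and}\qquad\omega_i(V)\ge\Lambda\lambda. \tag{4}$$

Define $B^-_\lambda$ in the same way, with $-\lambda\le F_i(u)<0$.

**Lemma 8.** *There is $c_1=c_1(n,\epsilon)>0$ such that $\pi(B^\pm_\lambda)=O(m^{-c_1})$, uniformly in $\lambda\ge m^{-2}$.*

*Proof.* We treat $B^+_\lambda$. For $B^-_\lambda$, reverse the direction of the walk below and use $-F_i$ in place of $F_i$. We may assume $\lambda\le4L/\Lambda$, since otherwise the set is empty. Define the constants

$$s=\frac\kappa2,\qquad\zeta=\frac{s\epsilon}{4n},\qquad J=\Big\lceil\frac{2(n+1)}\zeta\Big\rceil,\qquad c_1=\frac{\zeta}{2J+2},$$

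and put $\xi=m^{-c_1}$ and $T=\lceil1/\xi\rceil$. Observe that $\Lambda^{-s}=m^{-2\zeta}$ and $T\lambda=O(\xi)$.

Let $B$ be the union of the sets $B_\lambda^+\cap V$ over those pieces with $\pi(B^+_\lambda\cap V)\ge\xi\pi(V)$. Then $\pi(B^+_\lambda)\le\pi(B)+\xi$. For each such piece let $\nu_V=\pi(\,\cdot\mid B\cap V)$. With $A=8n/\xi$, inequality (3) gives

$$\nu_V(|F_i|\le t)\le A\,\big(t/\omega_i(V)\big)^{2s}\qquad\text{for all } i \text{ and all } t\ge\lambda. \tag{5}$$

For $u\in B$, let $i(u)$ be the least index satisfying (4).

*Step 1: a monotone walk.* Start at $u_0\sim\pi$. If $u_k\in B\cap V$ for a piece $V$, draw $u'_k\sim\nu_V$ afresh, and call this a *jump in $V$*. Otherwise let $u_k'=u_k$. In both cases, obtain $u_{k+1}$ by adding $\lambda$ to the last coordinate of $u'_k$.

A jump stays in the same cell, and a shift lowers every $F_i$. Therefore *a sign that has become negative stays negative*. By (4), a jump that lands at $u$ is followed at once by a shift that makes sign $i(u)$ negative.

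The jump operation preserves $\pi$, and the shift changes $\pi$ by at most $\lambda$ in total variation. Thus $\Pr(u_k\in B)\ge\pi(B)-T\lambda$ for $k<T$. Let $\mathcal J$ be the event that at least $J$ jumps occur in the first $T$ steps. The expected number of jumps in these steps is at most $J+T\Pr(\mathcal J)$, so

$$\pi(B)\le T\lambda+J/T+\Pr(\mathcal J)=O(\xi)+\Pr(\mathcal J). \tag{6}$$

Stop the walk after $T$ steps, or after the shift that follows its $J$th jump, whichever comes first. Let $Y$ be the sign vector of its final position.

*Step 2: a wall specified in advance is rarely crossed.* Condition on any history in which the walk is about to jump in $V$. Fix $i$ such that $F_i\ge0$ on $V$ and $\omega_i(V)\ge\Lambda\lambda$. We claim that, for large $m$,

$$\Pr(Y_i=-1\mid\text{history})\le m^{-\zeta}. \tag{7}$$

Let $t_0=2T\lambda$, and consider the potential $\varphi(u)=\max(F_i(u),t_0)^{-s}$. Consider a jump in a piece $V'$ on which $F_i\ge0$, and write $\omega=\omega_i(V')$. By (5),

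$$\int\varphi\,d\nu_{V'}=\int_{t_0}^\infty s\,t^{-s-1}\,\nu_{V'}(F_i\le t)\,dt\le\int_0^\omega sA\,t^{s-1}\omega^{-2s}\,dt+\omega^{-s}=(1+A)\,\omega^{-s}. \tag{8}$$

In particular, the expected potential after the initial jump is at most $(1+A)(\Lambda\lambda)^{-s}$.

For a later jump, from a point $u$ in a piece $V'$, there are three cases.

- If $F_i(u)\le t_0$, the potential is already maximal and cannot increase.
- If $F_i(u)>t_0$ and $\omega_i(V')\le F_i(u)/2$, the new value of $F_i$ is at least $F_i(u)/2$, so the potential at most doubles.
- If $F_i(u)>t_0$ and $\omega_i(V')>F_i(u)/2$, then $F_i\ge0$ on $V'$, and (8) bounds the new expected potential by $2(1+A)\varphi(u)$.

A run of shifts between jumps, or after the last jump, lowers $F_i$ by at most $t_0/2$. It therefore at most doubles the potential. There are at most $J$ jumps, so the final expected potential is at most $(4+4A)^J(\Lambda\lambda)^{-s}$. If $Y_i=-1$, the final potential equals $t_0^{-s}$. Markov's inequality bounds the probability in (7) by

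$$(4+4A)^J(2T/\Lambda)^s=O\big(\xi^{-J-1}m^{-2\zeta}\big)=O\big(m^{-3\zeta/2}\big),$$

which proves the claim.

*Step 3: counting final sign vectors.* For a sign vector $y$, define

$$q(V,y)\triangleq\nu_V\{u:\ y_{i(u)}=-1\}.$$

Apply (7) to $i=i(u)$ and integrate over $u\sim\nu_V$. This shows that $q(V,Y)$ has conditional expectation at most $m^{-\zeta}$ just before any jump in $V$. Consequently, except with probability $Jm^{-\zeta/2}$, every jump of the stopped walk occurs in a piece with $q(V,Y)\le m^{-\zeta/2}$.

Now fix $y$. Call a jump in $V$ *$y$-compatible* if $q(V,y)\le m^{-\zeta/2}$ and the jump lands at a point $u$ with $y_{i(u)}=-1$. Given the past, a jump is $y$-compatible with probability at most $m^{-\zeta/2}$. So the probability that $J$ jumps occur and all are $y$-compatible is at most $m^{-J\zeta/2}\le m^{-n-1}$.

By Step 1, every jump lands at a point $u$ with $Y_{i(u)}=-1$. Outside the event of probability $Jm^{-\zeta/2}$ above, all jumps are therefore $Y$-compatible. A union bound over the possible values of $Y$ yields

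$$\Pr(\mathcal J)\le Jm^{-\zeta/2}+(m+1)^n\,m^{-n-1}=O(\xi).$$

Together with (6), this proves the lemma. □

A typical point is thus far from every wall, relative to the shape of its piece. A coarse subdivision of the pieces now gives the required boxes.

*Proof of Theorem 6.* Call $u$ *good* if it lies in a piece, satisfies $|F_i(u)|\ge m^{-2}$ for all $i$, and lies in none of the sets $B^\pm_\lambda$ with $\lambda=2^jm^{-2}$, $j\ge0$. Since $b$ is uniform, the second requirement fails with probability at most $2/m$. Only $O(\ln m)$ of these sets $B^\pm_\lambda$ are nonempty. By Lemmas 7 and 8, for $c=c_1/2$ and large $m$, the points that are not good have measure less than $m^{-c}$.

Let $u$ be a good point of a piece $V$. Considering the least $\lambda=2^jm^{-2}$ that exceeds $|F_i(u)|$, we obtain

$$|F_i(u)|>\frac{\omega_i(V)}{2\Lambda}\qquad\text{for all }i. \tag{9}$$

By John's theorem, $K(V)$ lies between an ellipsoid and its $n$-fold dilate. It is therefore contained in a parallelotope, which we may take to have rational vertices, on which every $F_i$ oscillates by at most $n^2\omega_i(V)$. Divide this parallelotope into $\lceil4n^2\Lambda\rceil^n$ congruent smaller copies. Keep those that contain a good point of $V$, and add $[-2\tau,2\tau]^n$ to each. The resulting sets are boxes.

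If $u$ is the good point and $v$ is any point of its box, then by (9), for large $m$,

$$|F_i(v)-F_i(u)|\le\frac{\omega_i(V)}{4\Lambda}+2L\tau<|F_i(u)|.$$

So the box lies in the cell of $u$. Each cell receives $O(m^{3\epsilon/10}\Lambda^n\ln m)\le m^\epsilon$ boxes, as (i) requires.

It remains to remove the distribution on $Z$. To each family satisfying (i), associate a loss vector in $[0,1]^Z$. Its $z$-coordinate is the measure of the set of $b$ for which no box contains $(z,b)+[-2\tau,2\tau]^n$. We have shown that for every distribution on $Z$, some family has average loss less than $m^{-c}$.

It follows that the convex hull of the loss vectors meets the open convex set $(-\infty,m^{-c})^Z$. Otherwise a separating functional would have nonnegative coefficients, and after normalization it would be a distribution under which all families have average loss at least $m^{-c}$. Hence a finite mixture of families has loss less than $m^{-c}$ at every $z\in Z$. As $Z$ is a $\tau$-net, (ii) follows. □

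**Remark 9.** *The vertices and the mixture weights can be taken rational. There are then countably many candidate mixtures, and (i) is a Borel condition on the walls. Choosing the first valid candidate makes the construction measurable.*

## 5. Distribution-Free Coverage Bounds for RCS

On a small cube of weights, a smooth model is well approximated by an affine function of finitely many monomials. The resulting monomial vectors lie on a curved set of measure zero. This is why it matters that Theorem 6 holds for *every* $z$.

*Proof of Theorem 3.* Let $k=\lceil15p/\epsilon\rceil$. Divide $[0,1]^p$ into $\lceil\ell^{3/k}\rceil^p\le2^p\ell^{\epsilon/5}$ equal cubes. For a cube $Q$ with center $w_Q$, define

$$z_Q(w)=\big((w-w_Q)^\alpha\big)_{1\le|\alpha|\le k},\qquad a_{Q,x}(z)=N(w_Q,x)+\sum_{1\le|\alpha|\le k}\frac{\partial_w^\alpha N(w_Q,x)}{\alpha!}\,z_\alpha .$$

Here $z_Q(w)\in[-1,1]^{n-1}$ with $n=\binom{p+k}{k}$. The functions $a_{Q,x}(z)-b$ are walls, with a constant $L$ that depends only on the model and on $k$. By Taylor's theorem, for large $\ell$,

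$$|N(w,x)-a_{Q,x}(z_Q(w))|=O(\ell^{-3(k+1)/k})\le\ell^{-3}\qquad\text{for all }w\in Q,\ x\in\mathcal X. \tag{10}$$

Let $\mathcal H_\ell$ consist of the classifiers $h_{Q,u}(x)=\mathrm{sgn}(a_{Q,x}(z)-b)$, where $u=(z,b)\in\mathbb R^n$. For each $Q$ they form a class of VC-dimension at most $n$, and for large $\ell$ there are at most $\ell$ cubes. This gives the bound on the growth function.

For each $Q$, apply Theorem 6, with exponent $\epsilon/5$, to the $\ell$ walls defined by $x_1,\dots,x_\ell$. Let $\mathcal C(y)$ consist of all $h_{Q,v}$ such that $v$ is a vertex of a box that lies in the cell of sign vector $y$ for the cube $Q$. These classifiers label the points by $y$. Their number is at most $2^p4^n\ell^{2\epsilon/5}\le\ell^{\epsilon/2}$ for large $\ell$. This proves (i).

Fix $w$ and a cube $Q$ containing it. With probability at least $1-\ell^{-c}$, some box contains $(z_Q(w),b)+[-\ell^{-3},\ell^{-3}]^n$. By (10), for every $x\in\mathcal X$ this box contains a point $u_x=(z_Q(w),b_x)$ with

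$$a_{Q,x}(z_Q(w))-b_x=N(w,x)-b.$$

Taking $x=x_i$ shows that the box lies in the cell with sign vector $(f_{w,b}(x_i))_{i\le \ell}$. Its vertices therefore contribute to $\mathcal C[f_{w,b}]$. For arbitrary $x$, the sign of an affine function at $u_x$ is also its sign at some vertex of the box. Hence $\mathcal C[f_{w,b}]$ represents $f_{w,b}$. □

To bound the coverage we need to know how fast $\hat r$ decreases. The following localization lemma is standard, and its proof appears in the appendix.

**Lemma 10.** *Assume (1) and $\sigma\le1$, and put $\gamma=\beta_2/(2-\beta_2)$. On the event of Theorem 2(b),*

$$\rho(\hat f,f^*)\le\hat r\le400\beta_1^2\,\sigma^{\gamma},\qquad R(\hat f)-R(f^*)\le36\beta_1\,\sigma^{\gamma/\beta_2}.$$

We can now state the main result.

**Theorem 11.** *Let $\mathcal F$ be the class of a smooth model, with finite VC-dimension, and let $0<\epsilon,\delta<1$. For every marginal $P_X$ and every $w$, there is a set $E\subseteq[0,1]$ of measure at most $\delta$ with the following property. Let $b\notin E$, and let $P$ be any distribution with marginal $P_X$ for which $f^*=f_{w,b}$ is a risk minimizer. Then, with probability at least $1-4\delta$:*

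*(a) The output $(\hat f,g)$ of RCS is pointwise-competitive.*

*(b) If (1) holds and $m\ge(C\beta_1/\delta)^C$, where $C$ depends only on the model, $\epsilon$ and $\beta_2$, then*

$$\Phi(\hat f,g)\ge1-m^{-\beta_2/(2-\beta_2)+2\epsilon}.$$

*Moreover, for almost every $b\in[0,1]$ and every such $P$ satisfying (1), both conclusions hold with probability at least $1-4\delta$ for each sufficiently large $m$.*

*Proof.* Take $E=E(\ell_0(\delta))$. Part (a) is Lemma 5.

Under the assumptions of (b), Lemma 10 gives $\delta/\hat r\ge\ell_0(\delta)$, because $\ell_0(\delta)$ is at most polynomial in $1/\delta$. So RCS chooses $\ell\ge\delta/(2\hat r)$. By Lemma 4(a), outside a further event of probability $1/\ell\le\delta$,

$$1-\Phi(\hat f,g)\le(2\hat r/\delta)^{1-\epsilon}\le\big(800\beta_1^2\sigma^\gamma/\delta\big)^{1-\epsilon}\le m^{-\gamma+2\epsilon}.$$

Finally, by (2), almost every $b$ lies outside some $E(k)$. For large $m$, Lemma 10 ensures that $\ell\ge\max(k,\ell_0(\delta))$. Then $\psi_\ell(b)\le\delta$, and the same proofs apply. □

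RCS does not need to know $\beta_1$ or $\beta_2$. In the noise-free case even the VC assumption can be dropped, since the observed labels identify the right committee.

**Corollary 12.** *Fix a smooth model and $0<\epsilon<1$, and let $m\ge\ell_1$. Given $m$ examples labeled by $f_{w,b}$, draw their committee and predict exactly where it is unanimous. For every $P_X$ and every $w$, the following holds with probability at least $1-2m^{-c}$ over a uniform $b$, the sample and the committee. The resulting classifier makes no error anywhere in $\mathcal X$, and its coverage is at least $1-m^{-1+\epsilon}$.*

*Proof.* Apply Theorem 3(ii), and Lemma 4(a) with $f=f_{w,b}$. □

## 6. Consequences for Active Learning

An active learner draws unlabeled examples from $P_X$ and pays only for the labels it requests. Following Cohn, Atlas, and Ladner (1994) and Dasgupta et al. (2007), we request labels in the rejection region and infer the others.

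**Theorem 13.** *Let $\mathcal F$ be as in Theorem 11, and fix $\beta_1$, $\beta_2$ and $0<\epsilon<1/2$. There are an active learner and a constant $c'>0$ with the following property. For every $P_X$, every $w$, almost every $b$, and every $P$ with marginal $P_X$ satisfying (1) with $f^*=f_{w,b}$, if $\eta>0$ is small enough, then with probability at least $1-\eta^{c'}$ the learner achieves excess risk at most $\eta$ using*

$$O\big(\eta^{-(2-2\beta_2)-4\epsilon}\big)$$

*labels.*

*Proof.* Put $\gamma=\beta_2/(2-\beta_2)$ and

$$r_j=2^{-j},\qquad m_j=\lceil r_j^{-1/\gamma-\epsilon}\rceil,\qquad k_j=2^{\lfloor(1-\epsilon)j\rfloor}.$$

Consider an ERM $f_j$ on $m_j$ examples from any distribution satisfying (1). By Lemma 10 with $\delta=r_j$, for large $j$ and with probability at least $1-r_j$,

$$\rho(f_j,f^*)\le r_j,\qquad R(f_j)-R(f^*)\le r_j^{1/\beta_2}. \tag{11}$$

Let $j_0=\lceil\epsilon\gamma\log_2(1/\eta)\rceil$ and $j_1=\lceil\beta_2\log_2(1/\eta)\rceil$. Obtain $f_{j_0}$ by requesting $m_{j_0}=O(\eta^{-2\epsilon})$ labels. Then, for $j=j_0+1,\dots,j_1$, do the following.

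1. Construct $U_j=U(f_{j-1})$ from $k_j$ fresh unlabeled examples.
2. Draw $m_j$ further examples. Request the labels of those in $U_j$, and label the others by $f_{j-1}$.
3. Let $f_j$ be an ERM on this sample.

For almost every $b$ and small $\eta$, we have $b\notin E(k_{j_0})$. Suppose that (11) holds for $j-1$. By Lemma 4, except with probability $2k_jr_j+k_j^{-c/2}+1/k_j$, we have $P_X(U_j)=O(r_j^{1-2\epsilon})$ and $f_{j-1}=f^*$ outside $U_j$.

Replacing the labels by those of $f^*$ on part of the domain cannot decrease the excess risk of any hypothesis. The modified distribution therefore satisfies (1), and (11) for that distribution implies (11) for $P$.

By Markov's inequality, round $j$ requests at most $r_j^{1-1/\gamma-4\epsilon}$ labels, except with probability $O(r_j^\epsilon)$. All failure probabilities decrease geometrically in $j$, so their sum over $j\ge j_0$ is at most $\eta^{c'}$ for a suitable $c'$. Summing the label counts, and using $1-1/\gamma=2-2/\beta_2$, completes the proof. □

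For $\beta_2=1$, which includes noise-free labels and bounded noise, the number of labels can thus be made smaller than any fixed power of $1/\eta$. By (2), all biases outside a set of measure $\eta^{\Omega(1)}$ are covered as soon as $\eta$ is below a threshold independent of $P_X$ and $w$.

## 7. Limits of Distribution-Free Coverage

One might hope to replace the factor $m^\epsilon$ in Corollary 12 by a power of $\ln m$, or to require only finitely many derivatives. Neither is possible. Call a possibly randomized strategy *reliable*, for a given marginal and sample size, if for every $w$ it is pointwise-competitive with probability at least $7/8$ when $b$ is uniform and the labels are noise-free.

**Theorem 14.** *(a) For every sequence $\epsilon(m)\to0$ there is a smooth model with one weight that has the following property. For infinitely many $m$ there is a marginal under which every reliable strategy has, for some $w$, expected rejection mass at least $m^{-1+\epsilon(m)}$.*

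*(b) For every $k\geq 1$ there is a model with $k$ bounded derivatives for which the same holds with the bound $m^{-k/(k+1)}/16$.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, vanish outside $(0,1)$, and satisfy $\chi(1/2)=1$. For an even $K\ge24$ and an integer $M\geq 1$, define a *block* of inputs $x_{il}$, where $0\le i<K$ and $0\le l<M$, by

$$N(w,x_{il})=\frac{l+\chi(Kw-i)}M .$$

Let $P_X$ be uniform on the block, let $m=KM/2$, and put $w_i=(i+1/2)/K$.

Fix $b\in(l/M,(l+1)/M)$. Let $f_0$ label $x_{i'l'}$ positive exactly when $l'>l$. Within the block, $f_{w_i,b}$ differs from $f_0$ only at $x_{il}$. Run the strategy on a sample labeled by $f_0$. If $x_{il}$ is not in the sample, which has probability at least $1/2$, then this is also a run for the target $f_{w_i,b}$.

Let $I$ be the set of $i$ for which $x_{il}$ is unseen and the output is pointwise-competitive with $f_{w_i,b}$. Averaging over $b$, reliability gives $\mathbb E|I|\ge3K/8$. For $i\in I$, the point $x_{il}$ is either rejected or predicted positive. The latter can happen for at most one $i\in I$, so at least $|I|-1$ points are rejected.

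By Jensen's inequality, the expected rejection mass, averaged over the targets $w_i$, is at least

$$\frac1{2m}\cdot\frac{\mathbb E\big[|I|(|I|-1)\big]}K\ \ge\ \frac1{2m}\cdot\frac38\Big(\frac{3K}8-1\Big)\ \ge\ \frac K{16m}.$$

On the block, the $k$th derivative of $N$ is $O_k(K^k/M)$. For (a), let $\mathcal X$ be a disjoint union of blocks with parameters $K_j$ and $M_j=K_j^{\,j}$, $j\geq1$. Every derivative is then bounded. Since $K_j=(2m)^{1/(j+1)}$ for the corresponding $m$, we can choose $K_j$ so large that $K_j/16\ge m^{\epsilon(m)}$. For (b), take $K_j\to\infty$ and $M_j=K_j^{\,k}$. □

## 8. Related Work

Pointwise-competitive classification was studied by El-Yaniv and Wiener (2010) in the noise-free case and by Wiener and El-Yaniv (2015) in the agnostic case. Our use of the labels of $f^*$ on an unlabeled sample is related to the realizable projection in the latter paper. Its coverage bounds have exponent $\beta_2/2$ and hold for all targets under particular marginals. The better exponent in Theorem 11 comes from standard localization. Our contribution is to remove the assumption on the marginal, for all smooth models.

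Gelbhart and El-Yaniv (2019) removed the Bernstein assumption from the analysis of a variant of LESS. They proved that fast rejection, for strategies that are correct for all targets, is equivalent to a polylogarithmic disagreement coefficient (Hanneke, 2007). Wiener, Hanneke, and El-Yaniv (2015) related this coefficient to the version space compression set size. These equivalences do not constrain RCS, which gives up on a small set of biases.

Friedman (2009) and Wang (2011) bounded the disagreement coefficient of smooth classes under regularity assumptions on the input density. Soltani Moakhar et al. (2026) treated decision trees on grid-like data. In our results the marginal may be atomic, singular, or tailored to the weights of the target.

Without distributional assumptions, the minimax label complexity of active learning is governed by the star number (Hanneke & Yang, 2015), which is infinite for halfplanes. Allowing target-dependent constants gives $o(1/\eta)$ labels (Balcan, Hanneke, & Vaughan, 2010; see also Hanneke, 2012), and so does a known prior on the target (Yang, Hanneke, & Carbonell, 2011). In general, this improvement over passive learning can be arbitrarily slight (Hanneke, Karbasi, Moran, & Velegkas, 2024). Larger savings for linear classifiers are available with comparison queries (Kane, Lovett, Moran, & Zhang, 2017; Hopkins, Kane, & Lovett, 2020). Theorem 13 uses ordinary label queries and no prior on the weights.

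Sampling a committee from the version space is the idea behind query by committee. Freund, Seung, Shamir, and Tishby (1997) analyzed it for linear classifiers under nearly uniform priors and marginals. Our committees are drawn from a minimax distribution, and their members need not belong to $\mathcal F$. Randomly perturbing an adversarial instance is the viewpoint of smoothed analysis (Spielman & Teng, 2004).

Several ingredients of Section 4 have precedents elsewhere. The extremal choice in Lemma 7 resembles the two-ends reduction in Kakeya problems (Wolff, 1995). Negative powers serve as potentials for random walks in the work of Eskin and Margulis (2004). Step 3 of Lemma 8 is a counting analogue of the entropy method of Kaimanovich and Vershik (1983). We are not aware of an earlier version of Theorem 6, or of the monotone walk used to prove it.

## 9. Concluding Remarks

For smooth models, every bad example for pointwise-competitive classification depends on a finely tuned bias. Once this one parameter is generic, all input distributions and all weights admit the same rejection exponent, and a small sampled committee can replace the vote of an entire low-error set.

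Three questions remain. First, Theorem 14 uses models that are smooth but not analytic. For linear or analytic models, can the factor $m^\epsilon$ be reduced to a power of $\ln m$ while the weights remain arbitrary? Second, our constants deteriorate quickly with the number of weights, and it would be useful to know when a mild dependence is possible. Third, the committee rule comes from a duality argument, and we do not know a practical way to sample from it.

## Appendix A. Proof of the Localization Lemma

*Proof of Lemma 10.* As in Lemma 5, both $f^*$ and $\hat f$ belong to $G$, and $\rho(\hat f,f^*)\le\hat r$. Let $r=\max\{\sigma,\ \sup_{f\in G}\rho(f,f^*)\}$. For $f\in G$ we have $\hat\rho(f,\hat f)\le4r+\sigma\le5r$, so $\hat r\le11r$. Since $\hat R(\hat f)\le\hat R(f^*)$, every $f\in G$ also satisfies

$$R(f)-R(f^*)\le\hat R(f)-\hat R(\hat f)+\sqrt{\sigma r}+\sigma\le\sqrt{5\sigma r}+\sqrt{\sigma r}+2\sigma\le6\sqrt{\sigma r}.$$

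By (1), either $r=\sigma$ or $r\le6\beta_1(\sigma r)^{\beta_2/2}$. In both cases $r\le36\beta_1^2\sigma^\gamma$. Both claims follow, because $(1+\gamma)/2=\gamma/\beta_2$. □
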